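\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtcolorbox{graybox}{colback=gray!6,colframe=gray!35,boxrule=0.5pt,arc=1mm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}

\title{Hierarchical Clustering from Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner wishes to identify an unknown hierarchy, that is, a rooted binary tree whose leaves are $n$ given items. It repeatedly presents a complete hierarchy, and either hears that it is right or is shown three items that should be grouped differently. Up to $k$ of these corrections may be false. For rankings, Alon, Moran, and Moran showed that the analogous task takes $\Theta(n\log n+nk)$ rounds. A hierarchy also carries only $\Theta(n\log n)$ bits, but we show that it is far harder to learn: the optimal number of rounds lies between
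\[
\Omega(n^2/\log n+nk)\qquad\text{and}\qquad O(n^2+nk).
\]
The difficulty comes from \emph{forks}, the internal nodes with no leaf child. If every root-to-leaf path of the target contains at most $f\ge1$ forks, the complexity is $\widetilde\Theta(nf)+\Theta(nk)$, so a fork costs about as much as a lie. The upper bound runs log-concave weighted majority inside a sequence of nested partitions. The lower bound builds Condorcet paradoxes out of truthful corrections. For all values of the parameters, the two bounds are within a factor $O(\log n)$.
\end{abstract}

\section{Introduction}

Suppose that a program has arranged the animals of a museum collection into a taxonomy, and a curator is asked to review it. She will not redraw the tree, but she may notice that the whale has been filed next to the shark, and remark that it belongs closer to the cow. The program revises the tree and shows it to her again. Corrections of this form were proposed as the basis of interactive hierarchical clustering by Vikram and Dasgupta~\cite{VD16}. How many are needed before the tree is right?

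A \emph{hierarchy} on a set $X$ of $n$ items is a rooted binary tree with leaf set $X$. A \emph{cluster} is the set of leaves below a node. For distinct items $a,b,c$, the \emph{triplet} $ab|c$ \emph{holds} if some cluster contains $a$ and $b$ but not $c$.

\begin{graybox}
\textbf{Hierarchies from counterexamples.} A target hierarchy $T^\star$ is fixed and hidden. Each round has two steps.
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item The learner presents a hierarchy $T$.
\item The oracle either accepts, which it may do only if $T=T^\star$, or returns a triplet $ab|c$ that does not hold in $T$.
\end{enumerate}
A returned triplet is \emph{truthful} if it holds in $T^\star$, and is a \emph{lie} otherwise. There are at most $k$ lies, and the learner is not told $k$.
\end{graybox}

The cost of a randomized learner is its expected number of queries against the worst target and oracle.

There are good reasons to expect the answer $\Theta(n\log n)$ when $k=0$. There are $2^{\Theta(n\log n)}$ hierarchies. If the learner chooses which three items are examined, $O(n\log n)$ questions suffice~\cite{KLW96,EK18}. If it may predict every triple separately, without forming a tree, weighted majority~\cite{LW94} needs $O(n\log n+k)$ counterexamples. Finally, Alon, Moran, and Moran~\cite{AMM26} recently solved the corresponding problem for rankings. They made weighted majority \emph{proper} by querying the barycenter of a log-concave density, and obtained the tight bound $\Theta(n\log n+nk)$. For rankings, then, properness costs only a constant factor unless the oracle lies.

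For hierarchies, the bounds that we know of leave the noiseless complexity anywhere between $\Omega(n\log n)$ and $O(n^2)$, the latter being an easy consequence of the classical algorithm of Aho et al.~\cite{ASSU81}. We show that it lies near the top of this range.

\subsection{Our Results}

We begin with targets of arbitrary shape.

\begin{theorem}\label{thm:all}
Every learner for hierarchies on $n$ items, even a randomized one, needs
\[
\Omega(n^2/\log n+nk)
\]
queries. A deterministic polynomial-time learner that is not given $k$ uses $O(n^2+nk)$ queries.
\end{theorem}

Thus, even with a truthful oracle, having to present a tree multiplies the number of rounds by almost $n$. In the worst case, showing the curator the whole taxonomy is much less informative than showing her three well-chosen animals.

\paragraph{Hierarchies with few forks.}
Call an internal node a \emph{fork} if neither of its children is a leaf. The \emph{fork depth} of a hierarchy is the largest number of forks on a root-to-leaf path. A hierarchy without forks is a \emph{caterpillar}. It sheds one item at each step, and so it is essentially a ranking. Our second theorem interpolates between rankings and arbitrary hierarchies.

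\begin{theorem}\label{thm:forks}
There is a deterministic learner, given neither $f$ nor $k$, that for every $1\le f\le n$ learns all targets of fork depth at most $f$ with
\[
O\Bigl(nf\log\frac{2n}{f}+nk\Bigr)
\]
queries. Every learner for these targets, even a randomized one, needs
\[
\Omega\Bigl(n\log n+\frac{nf}{\log n}\log\frac{2n}{f}+nk\Bigr)
\]
queries.
\end{theorem}

For bounded $f$ this gives $\Theta(n\log n+nk)$, which extends the theorem of~\cite{AMM26} from rankings to all trees of bounded fork depth. For $f\le n^{0.99}$ the lower bound is $\Omega(n\log n+nf+nk)$. The dependence on $k$ is always tight. The noiseless term is determined only up to a factor $O(\log n)$ in general, and we do not close this gap.

\paragraph{Computational aspects.}
The learner of Theorem~\ref{thm:all} only merges sets. The learner of Theorem~\ref{thm:forks} uses exact expectations under log-concave densities, and we make no claim about its running time. The lower bounds hold regardless of computation.

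\paragraph{Organization of the paper.}
Section~\ref{sec:overview} explains the ideas informally, and Section~\ref{sec:related} describes earlier work. Theorem~\ref{thm:all} is proved in Section~\ref{sec:all} and Theorem~\ref{thm:forks} in Section~\ref{sec:forks}. Section~\ref{sec:open} lists the questions that remain.

\section{Proof Overview}\label{sec:overview}

\subsection{Upper Bounds}

\paragraph{Merging as a benchmark.}
If $ab|c$ holds and all three items lie in one cluster, then $a$ and $b$ lie in the same child of that cluster. One level of the target can therefore be learned by starting from singletons and merging at most $n-1$ times. We run one such \emph{merge layer} for every depth. A lie wastes only the layer that receives it, and the next layer repeats the work. This costs $O(n)$ per level, which is quadratic even for a caterpillar.

\paragraph{Crossing many levels at once.}
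Between two forks, the target sheds single items in some order. We would like to learn such a stretch with the algorithm of~\cite{AMM26}, reading $ab|c$ as the comparison ``$c$ leaves before $a$.'' The obstacle is that the items below the next fork have no such order. Comparisons among them can be contradictory although every triplet is truthful. These items must be recognized and passed to the next layer.

We represent a stretch of at most $s$ items by a point $y^\star\in\R_+^n$. Its coordinates decrease by a factor $1-1/s$ along the stretch and vanish on all other items. Every truthful triplet is then a homogeneous linear inequality satisfied by $y^\star$, since the contradictory ones read $0\le0$. As in~\cite{AMM26}, we keep a log-concave density, order the items by its barycenter, and penalize violated inequalities by a hinge loss. We divide each hinge by its current mean. With this scaling, a lie multiplies the accumulated loss of $y^\star$ by at most a constant, and a very small coordinate of the barycenter certifies that the item is not in the stretch. The resulting \emph{sorting layer} crosses up to $s$ fork-free levels with $O(n\log s)$ counterexamples, and it withstands $\log_2s$ lies.

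\subsection{Lower Bounds}

The $\Omega(nk)$ bound of~\cite{AMM26} rests on a Condorcet paradox: $n$ statements that no ranking satisfies together, although each possible target violates only one of them. For rankings, the oracle needs lies to keep such a paradox alive. For hierarchies, it can pay with items instead.

Fix an anchor item, and consider the order in which the other items leave the path from the root to the anchor. Two triplets can express that an item $g$ leaves after $c_1$ \emph{or} after $c_2$. This is a nonconvex constraint, which comparisons cannot express. A balanced tree of these gates forces its output $r$ to leave after at least one of $m=\Theta(n)$ candidates. The $m$ statements ``candidate $x$ leaves after $r$'' now form a Condorcet paradox, and the learner needs $\Omega(m)$ queries to find the exceptional candidate.

The paradox is cheap to restore. Only the $O(\log n)$ gates above the exceptional candidate have left, and the others can be used again. After replacing the spent gates with fresh items, the oracle starts over. It can do so $\Omega(n/\log n)$ times.

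\section{Related Work}\label{sec:related}

\paragraph{Rankings from counterexamples.}
The closest work is~\cite{AMM26}. We take from it the model of lies, the combination of a convex surrogate loss with Gr\"unbaum's inequality, and the use of a Condorcet paradox against proper learners. Its truthful case builds on the geometry of linear extensions~\cite{KS84}. Log-concave densities were used earlier to withstand corrupted feedback in contextual search~\cite{PPS22}.

\paragraph{Trees from triplets.}
Aho et al.~\cite{ASSU81} decide whether a set of triplets is consistent by recursively taking connected components, and our merge layers are an online form of their procedure. Learning from triples chosen by the learner is studied in~\cite{KLW96,EK18}. Avdiukhin et al.~\cite{AYV23} study the sample complexity and the online prediction of triplet labels, where the predictions need not form a tree. Vikram and Dasgupta~\cite{VD16} show the user subtrees on small sets of items. Our lower bound concerns a user who may choose any triplet of the full tree.

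\paragraph{Equivalence queries.}
Our model is an instance of proper learning from equivalence queries~\cite{Ang88}. Lower bounds through counterexamples that eliminate few targets go back to Angluin's approximate fingerprints~\cite{Ang90}. Less adversarial oracles are considered in~\cite{BLM26}. Stacking closure algorithms in layers is a standard way to learn nested differences~\cite{HSW90}, and a level-based algorithm that tolerates errors appears in~\cite{EWLK21}. Our gates encode the OR-precedence constraints of scheduling~\cite{MSS04}, and we replace them by path copying, as in persistent data structures~\cite{DSST89}.

\section{Arbitrary Hierarchies}\label{sec:all}

\subsection{The Upper Bound}\label{sec:merge}

We use the fact that every laminar family of nonempty subsets of $X$ is contained in the family of clusters of some hierarchy.

\begin{graybox}
\textbf{The layered learner.} Maintain partitions $\cP_0,\cP_1,\cP_2,\dots$ of $X$, each refining the one before. Here $\cP_0=\{X\}$, and the others initially consist of singletons.
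\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item Query a hierarchy in which every part of every $\cP_j$ is a cluster.
\item Send the counterexample $ab|c$ to \emph{layer} $j$, where $\cP_j$ is the first partition that separates $a$ from $b$.
\item If layer $j$ is a \emph{merge layer}, unite the parts of $\cP_j$ containing $a$ and $b$.
\end{enumerate}
\end{graybox}

In this section all layers are merge layers. Since the counterexample fails in the query, the part of $\cP_{j-1}$ that contains $a$ and $b$ also contains $c$. Thus
\begin{equation}\label{eq:same}
\text{the three items of a triplet sent to layer $j$ lie in one part of $\cP_{j-1}$.}
\end{equation}
The partitions only become coarser over time, and they remain nested.

\begin{lemma}\label{lem:merge}
A merge layer $j$ receives at most $n-1$ counterexamples. Suppose that they are all truthful, and that $\cP_{j-1}$ always refines a partition $\cQ$ of $X$ into clusters of $T^\star$. Then $\cP_j$ always refines the partition $\operatorname{split}(\cQ)$ obtained by replacing each non-singleton cluster of $\cQ$ with its two children.
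\end{lemma}

\begin{proof}
Each counterexample reduces the number of parts by one. By~\eqref{eq:same}, its items lie in one cluster $U\in\cQ$. If $ab|c$ is truthful, some cluster contains $a,b$ but not $c$. That cluster is a proper subset of $U$, so $a$ and $b$ lie in the same child of $U$.
\end{proof}

Fix any finite initial segment of the interaction. Put $\cQ_0=\{X\}$. Let $\cQ_j=\cQ_{j-1}$ if layer $j$ receives a lie, and $\cQ_j=\operatorname{split}(\cQ_{j-1})$ otherwise. By induction on $j$, the partition $\cP_j$ always refines $\cQ_j$. In the first case this holds because $\cP_j$ refines $\cP_{j-1}$, and in the second it is Lemma~\ref{lem:merge}.

The target has height less than $n$, and at most $k$ layers receive a lie, so $\cQ_{n+k}$ consists of singletons. By~\eqref{eq:same}, later layers receive nothing. There are therefore at most $(n-1)(n+k)$ counterexamples, which proves the upper bound of Theorem~\ref{thm:all}.

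\subsection{The Lower Bound}

Fix an \emph{anchor} $o\in X$. For a hierarchy $T$ and an item $a\ne o$, let $\delta_T(a)$ be the depth of the lowest common ancestor of $a$ and $o$. We think of it as the time at which $a$ leaves, and we put $\delta_T(o)=\infty$. Then
\begin{equation}\label{eq:leave}
\text{if $ab|c$ holds in $T$ and $\delta_T(a)<\delta_T(b)$, then $\delta_T(c)<\delta_T(a)$.}
\end{equation}
Indeed, the smallest cluster containing $a$ and $b$ is $\{x:\delta_T(x)\ge\delta_T(a)\}$, and it does not contain $c$.

Our targets are described by lists of \emph{blocks} $A_1,\dots,A_q$ that partition $X\setminus\{o\}$. The path from the root to $o$ has $q$ internal nodes, and from the $i$-th of them hangs a fixed caterpillar on $A_i$. The number of forks is at most the number of non-singleton blocks. Regarding $o$ as coming after all blocks, $ab|c$ holds in each of the following cases:
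\begin{enumerate}[label=(S\arabic*),itemsep=1pt]
\item the block of $c$ comes strictly before both $a$ and $b$;
\item $a$ and $b$ share a block that does not contain $c$.
\end{enumerate}

We first record what is inherited from rankings. In the model of~\cite{AMM26}, the learner presents a linear order and receives a pair that is claimed to be reversed, with at most $k$ false claims. It is proved there that, for $N\ge3$ items, every randomized learner needs $\Omega(N\log N+Nk)$ queries in expectation.

\begin{lemma}\label{lem:rank}
For $n\ge4$, learning caterpillars requires $\Omega(n\log n+nk)$ queries in expectation.
\end{lemma}

\begin{proof}
A ranking of $X\setminus\{o\}$ is a list of singleton blocks, and so defines a caterpillar. We turn a learner for hierarchies into one for rankings. Given its query $T$, present the ranking by increasing $\delta_T$, with ties broken by index. Suppose the ranking oracle objects that $c$ should precede $a$. Then $\delta_T(a)\le\delta_T(c)$, so $ao|c$ fails in $T$ by~\eqref{eq:leave}, and we return this triplet. It is truthful exactly when the objection is. Hence the hierarchy learner makes at least as many queries as the ranking learner.
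\end{proof}

\paragraph{Gates.}
A \emph{gate} with inputs $c_1,\dots,c_\ell\in X\setminus\{o\}$ consists of $\ell$ fresh items $g_1,\dots,g_\ell$ and the triplets
\[
g_jg_{j+1}|c_j\qquad(1\le j\le\ell),\qquad\text{where }g_{\ell+1}:=o.
\]
Its \emph{output} is $g_1$.

\begin{lemma}\label{lem:gate}
If the triplets of a gate hold in $T$, then $\delta_T(c_j)<\delta_T(g_1)$ for some $j$.
\end{lemma}

\begin{proof}
Take the least $j$ with $\delta_T(g_{j+1})>\delta_T(g_1)$. It exists because $\delta_T(o)=\infty$. Then $\delta_T(g_j)\le\delta_T(g_1)<\delta_T(g_{j+1})$, and~\eqref{eq:leave} gives $\delta_T(c_j)<\delta_T(g_j)\le\delta_T(g_1)$.
\end{proof}

The main construction allows gates of any fan-in $L$, which will be useful in Section~\ref{sec:forks}.

\begin{lemma}\label{lem:main}
Let $n\ge16$ and $L\ge2$ be integers, and put $m=\lfloor n/8\rfloor$ and $d=\lceil\log_Lm\rceil$. Let $R\ge0$ be an integer with $RLd\le n/16$. For every randomized learner there are a target with at most $Rd$ forks and a truthful oracle that force at least $Rm/4$ queries in expectation.
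\end{lemma}

\begin{proof}
\emph{The circuits.} Choose $m$ items other than $o$ as \emph{candidates}. Make them the leaves of an auxiliary tree with $\lceil m/L^i\rceil$ nodes at height $i$, for $0\le i\le d$, in which each internal node has between $1$ and $L$ children. This tree has at most $2m+d\le3m$ edges. The output of a leaf is its candidate. Going upward, give each internal node a gate whose inputs are the outputs of its children. This is the circuit of epoch $1$.

Let $w_1,\dots,w_R$ be a uniformly random sequence of distinct candidates; note that $R\le n/32\le m/2$. The circuit of epoch $t+1$ is obtained from that of epoch $t$ as follows. Delete the leaf $w_t$ and every node that has no candidate left below it. Then, going upward, give each surviving ancestor of $w_t$ a new gate on the current outputs of its children. All other gates are kept.

Fresh items are always taken in order of index, so the circuit of epoch $t$ is determined by $w_1,\dots,w_{t-1}$. Let $r_t$ be the output of its root. In total we use at most $1+m+3m+RLd\le n$ items.

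\emph{The target.} For $t=1,\dots,R$, append the following blocks to an initially empty list. First append $\{w_t\}$. Then follow the path from $w_t$ to the root in the circuit of epoch $t$. When the path enters a gate through its input $c_i$, append the block $\{g_1,\dots,g_i\}$, and say that the gate \emph{fires at $i$}. A gate fires at most once, because it is then replaced or deleted. After epoch $R$, append the \emph{leftover} items as singleton blocks: first the candidates, then the gate items in order of creation, then the unused items. This list defines $T^\star$, which has at most $Rd$ forks.

Every triplet $g_jg_{j+1}|c_j$ of every gate holds in $T^\star$. There are three cases.
\begin{itemize}[itemsep=1pt]
\item If the gate fires at some $i>j$, then (S2) applies.
\item If it fires at $j$, then $c_j$ lies in the block just before that of $g_j$, and $g_{j+1}$ is leftover or equals $o$. So (S1) applies.
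\item Otherwise $g_j$ is leftover, and $g_{j+1}$ is leftover or equals $o$. The input $c_j$ is a candidate or belongs to an older gate, so it precedes both. Again (S1) applies.
\end{itemize}
Moreover, $r_t$ lies in a block of epoch $t$. By (S1),
\begin{equation}\label{eq:late}
xo|r_t\text{ holds in $T^\star$ for every candidate }x\notin\{w_1,\dots,w_t\}.
\end{equation}

\emph{The oracle.} The oracle starts in epoch $1$. In epoch $t$ it treats a query $T$ as follows. If a triplet of the current circuit fails in $T$, it returns the first such triplet. Otherwise, applying Lemma~\ref{lem:gate} repeatedly from the root downward shows that some candidate $x$ of the current circuit has $\delta_T(x)<\delta_T(r_t)$. The oracle \emph{tests} the least such $x$.
\begin{itemize}[itemsep=1pt]
\item If $x\ne w_t$, it returns $xo|r_t$. This triplet fails in $T$ by~\eqref{eq:leave} and is truthful by~\eqref{eq:late}.
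\item If $x=w_t$, it passes to epoch $t+1$ and treats the same query again.
\end{itemize}
After epoch $R$ it accepts $T^\star$, and answers any other query with a truthful counterexample.

\emph{Counting queries.} We may assume that the interaction ends almost surely, since otherwise the expected cost is infinite. Fix the learner's randomness and $w_1,\dots,w_{t-1}$. These determine the interaction before epoch $t$. They also determine the sequence of candidates tested in epoch $t$, up to the moment when $w_t$ is tested. Since $w_t$ is uniform among $m-t+1$ candidates, the expected number of earlier tests in this epoch is at least $(m-t)/2\ge m/4$. Each of them answers a separate query.

Summing over $t$ gives $Rm/4$ queries in expectation. Some fixed sequence $w_1,\dots,w_R$ attains at least this average, and it specifies the required target and oracle.
\end{proof}

Take $L=2$ and $R=\lfloor n/(32d)\rfloor$. Lemma~\ref{lem:main} gives $\Omega(n^2/\log n)$ queries without any lies. Together with Lemma~\ref{lem:rank}, this proves the lower bound of Theorem~\ref{thm:all}. For $L=2$ all blocks have at most two items, so the hard targets are just caterpillars in which some leaves have been replaced by pairs.

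\section{Hierarchies with Few Forks}\label{sec:forks}

\subsection{The Upper Bound}

We need two classical facts. The first is Gr\"unbaum's inequality~\cite{Gru60} in its log-concave form~\cite[Lemma~5.12]{LV07}. The second follows from Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{Pre73}.

\begin{theorem}\label{thm:lc}
Let $Y$ have a log-concave density on $\R^n$, and let $z$ be a nonzero linear function.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $\E z(Y)\ge0$, then $\Pr[z(Y)\ge0]\ge1/e$.
\item The function $u\mapsto\Pr[z(Y)\ge u]$ is log-concave.
\end{enumerate}
\end{theorem}

\paragraph{The weighted update.}
We add a second kind of layer to the learner of Section~\ref{sec:merge}. A \emph{sorting layer} has an integer parameter $s\ge2$. It maintains a set $B\subseteq X$ of \emph{passed} items, initially empty, and a function $V$ on $\R_+^X$, initially $V(y)=\sum_ay_a$. Let
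\[
Z:=\int_{\R_+^X}e^{-V(y)}\,dy,
\]
let $Y$ have density $e^{-V}/Z$ on $\R_+^X$, and let $\mu:=\E Y$ be the barycenter. Initially $Z=1$ and every $\mu_a=1$. Put $\theta:=1-1/s$, and write $u_+:=\max\{u,0\}$.

\begin{graybox}
\textbf{Sorting layer $j$.}

\emph{Query.} For each part $C\in\cP_{j-1}$, the partition $\cP_j$ contains the singletons of $C\setminus B$ and, if it is nonempty, the set $C\cap B$. List $C\setminus B$ as $x_1,x_2,\dots$ by decreasing $\mu$, with ties broken by index. Require all nonempty sets $C\setminus\{x_1,\dots,x_i\}$ to be clusters of the query.

\smallskip
\emph{Update.} On receiving $ab|c$, name the items so that $a$ is the first of $a,b$ to appear in the list. Define
\[
z(y):=\begin{cases}y_a-\theta y_c,&c\notin B,\\ y_a,&c\in B,\end{cases}
\qquad\qquad\sigma:=\E\bigl[z(Y)_+\bigr].
\]
Replace $V$ by $V+z_+/\sigma$. Recompute $\mu$, and add to $B$ every item $x$ with $\mu_x\le1/(8s^3)$.
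\end{graybox}

Let us check that this is well defined. The extra clusters form a chain of subsets of $C$, each a union of parts of $\cP_j$, so the family of required clusters is still laminar. As $B$ grows and $\cP_{j-1}$ becomes coarser, $\cP_j$ becomes coarser too. Hence the partitions remain nested, and~\eqref{eq:same} and Lemma~\ref{lem:merge} still apply.

Since $\cP_j$ separates $a$ from $b$, at least one of them is listed, so $a\notin B$. The item $c$ is not listed before $a$, because otherwise $ab|c$ would hold in the query. Hence $c\in B$ or $\mu_c\le\mu_a$. In both cases
\begin{equation}\label{eq:sigma}
\sigma\ \ge\ \E z(Y)\ \ge\ \frac{\mu_a}{s}\ \ge\ \frac1{8s^4}.
\end{equation}
Finally, $V$ remains convex and positively homogeneous, and $V(y)\ge\sum_ay_a$. In particular, $Y$ is log-concave and $V(y+v)\le V(y)+V(v)$.

\paragraph{Decrease of the total mass.}
The cost of a sorting layer does not depend on whether its counterexamples are truthful.

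\begin{lemma}\label{lem:count}
A sorting layer with parameter $s$ receives $O(n\log s)$ counterexamples.
\end{lemma}

\begin{proof}
Consider one update, and let $G(u)=\Pr[z(Y)\ge u]$. By~\eqref{eq:sigma} and Theorem~\ref{thm:lc}(i), $G(0)\ge1/e$. Suppose that $G(\sigma/2)<G(0)/e$. Then Theorem~\ref{thm:lc}(ii) gives $G(u)\le e^{-2u/\sigma}$ for all $u\ge\sigma/2$, and so
\[
\sigma=\int_0^\infty G(u)\,du\le\frac\sigma2+\frac{\sigma}{2e}<\sigma,
\]
a contradiction. Thus $G(\sigma/2)\ge e^{-2}$, and the update multiplies $Z$ by
\[
\E\,e^{-z(Y)_+/\sigma}\le1-e^{-2}\bigl(1-e^{-1/2}\bigr)\le e^{-1/20}.
\]

Now suppose that there have been $N$ updates, in $N_x$ of which the item $x$ played the role of $a$. Since $z(y)_+\le y_a$, inequality~\eqref{eq:sigma} gives $V(y)\le\sum_x(1+8s^4N_x)y_x$. Integrating and using the inequality of arithmetic and geometric means,
\[
e^{-N/20}\ \ge\ Z\ \ge\ \prod_x(1+8s^4N_x)^{-1}\ \ge\ (1+8s^4N/n)^{-n}.
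\]
Hence $N/n\le20\ln(1+8s^4N/n)$, which implies $N/n=O(\log s)$.
\end{proof}

\paragraph{The loss of the target.}
The next inequality serves twice. It limits the damage done by a lie, and it shows that the right items are passed.

\begin{lemma}\label{lem:shift}
At any time, every linear function $h$ with $\E h(Y)\ge0$ satisfies
\[
h(v)\le e\,V(v)\,\E\bigl[h(Y)_+\bigr]\qquad\text{for all }v\in\R_+^X.
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume $V(v)=1$. Restrict the integral to $v+\R_+^X$ and use $V(y+v)\le V(y)+1$:
\[
\E\bigl[h(Y)_+\bigr]\ \ge\ \frac1Z\int_{\R_+^X}h(y+v)_+\,e^{-V(y+v)}\,dy\ \ge\ \frac1e\,\E\bigl[(h(Y)+h(v))_+\bigr]\ \ge\ \frac{h(v)}e.\qedhere
\]
\end{proof}

To \emph{peel} a cluster $U$ of $T^\star$, start at its node and repeat the following step as long as possible, but at most $s$ times: if the current node has a leaf child, remove one such leaf and move to the other child. This removes items $u_1,\dots,u_\ell$, in that order, with $0\le\ell\le s$. The remaining cluster $U'$ is a singleton, or is rooted at a fork, or lies $s$ levels below $U$. For a partition $\cQ$ into clusters, let $\operatorname{peel}_s(\cQ)$ be obtained by replacing each $U\in\cQ$ with $\{u_1\},\dots,\{u_\ell\},U'$.

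\begin{lemma}\label{lem:sort}
Let $j$ be a sorting layer with parameter $s$ that receives at most $\log_2s$ lies. If $\cP_{j-1}$ always refines a partition $\cQ$ into clusters of $T^\star$, then $\cP_j$ always refines $\operatorname{peel}_s(\cQ)$.
\end{lemma}

\begin{proof}
Fix $U\in\cQ$ with removed items $u_1,\dots,u_\ell$. It suffices to show that no $u_i$ ever enters $B$. Define $y^\star_{u_i}=\theta^{i-1}$, and $y^\star_x=0$ for every other $x\in X$. Then $y^\star_{u_i}\ge\theta^{s-1}\ge1/e$, and initially $V(y^\star)\le s$.

Consider an update by $ab|c$, and assume inductively that no $u_i$ has entered $B$ so far. Suppose first that the triplet is truthful. We claim that $z(y^\star)\le0$, so that $V(y^\star)$ does not change. This is clear if $y_a^\star=0$, so let $a=u_i$. By~\eqref{eq:same}, $b,c\in U$. The non-singleton clusters inside $U$ that contain $u_i$ are the sets $U\setminus\{u_1,\dots,u_{q}\}$ with $0\le q<i$. One of them omits $c$, so $c=u_{i'}$ for some $i'<i$. Hence $c\notin B$, and
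\[
z(y^\star)=\theta^{i-1}-\theta^{i'}\le0.
\]

If the triplet is a lie, Lemma~\ref{lem:shift} with $h=z$ gives $z(y^\star)_+/\sigma\le eV(y^\star)$. Thus $V(y^\star)$ grows by a factor of at most $1+e<4$.

After the update we therefore have $V(y^\star)\le s\cdot4^{\log_2s}=s^3$. Lemma~\ref{lem:shift} with $h(y)=y_{u_i}$ now yields
\[
\mu_{u_i}\ \ge\ \frac{y^\star_{u_i}}{e\,V(y^\star)}\ \ge\ \frac1{e^2s^3}\ >\ \frac1{8s^3}.
\]
So $u_i$ is not added to $B$, and the induction continues.
\end{proof}

\paragraph{Completing the proof.}
Arrange the layers in consecutive \emph{stages}. Stage $i=1,2,\dots$ consists of a sorting layer with parameter
\[
s_i:=\lceil2n/i\rceil+1,
\]
followed by $\lfloor\log_2s_i\rfloor+1$ merge layers. This defines the learner without reference to $f$ or $k$.

By Lemmas~\ref{lem:merge} and~\ref{lem:count}, stage $i$ receives $O(n\log s_i)$ counterexamples. For $i\le J$ we have $s_i\le2(J/i)s_J$, and $\sum_{i\le J}\ln(J/i)\le J$. Therefore
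\begin{equation}\label{eq:stages}
\text{the first $J$ stages receive $O(nJ\log s_J)$ counterexamples in total.}
\end{equation}

Fix a finite initial segment of the interaction. Call a merge layer \emph{spoiled} if it receives a lie, and a sorting layer with parameter $s$ spoiled if it receives more than $\log_2s$ lies. Put $\cQ_0=\{X\}$, and let $\cQ_j=\cQ_{j-1}$ if layer $j$ is spoiled. Otherwise let $\cQ_j$ be $\operatorname{split}(\cQ_{j-1})$ or $\operatorname{peel}_s(\cQ_{j-1})$, according to the type of the layer. By Lemmas~\ref{lem:merge} and~\ref{lem:sort} and induction on $j$, the partition $\cP_j$ always refines $\cQ_j$.

Let $I$ be the last stage that receives a counterexample. Call a stage $i<I$ \emph{bad} if it receives more than $\log_2s_i$ lies, and let $\beta$ be the number of bad stages. Since $s_i\ge s_I$,
\begin{equation}\label{eq:bad}
\beta\log_2s_I\le k.
\end{equation}
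In each other stage $i<I$, the sorting layer and at least one merge layer are unspoiled.

By~\eqref{eq:same}, the partition $\cQ_j$ just before stage $I$ contains a non-singleton cluster $W$. As $j$ increases up to that point, the cluster of $\cQ_j$ containing $W$ moves down the path of $T^\star$ from the root to $W$. Consider a stage $i<I$ that is not bad. Its sorting layer either moves this cluster down $s_i\ge2n/I$ levels, or leaves it at a fork. In the second case, the first unspoiled merge layer moves it past the fork. The path has fewer than $n$ edges and at most $f$ forks, so the first case occurs at most $I/2$ times and the second at most $f$ times. Thus $I-1\le I/2+f+\beta$, that is,
\[
I\le2(f+\beta+1).
\]

If $\beta\ge f$, then $I\le6\beta$, and~\eqref{eq:stages} and~\eqref{eq:bad} bound the number of counterexamples by $O(nk)$. Otherwise $I\le6f$, and~\eqref{eq:stages} with $J=6f$ bounds it by $O(nf\log(2n/f))$. This proves the upper bound of Theorem~\ref{thm:forks}.

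\subsection{The Lower Bound}

When few forks are allowed, we can afford gates of larger fan-in. Assume $n\ge16$, and apply Lemma~\ref{lem:main} with
\[
L=\max\{2,\lfloor n/f\rfloor\},\qquad R=\lfloor f/(32d)\rfloor.
\]
Since $L\le2n/f$, we have $RLd\le n/16$, and the target has at most $Rd\le f$ forks. Also $L\le n$ and $2n/f\le4L\le L^3$, so
\[
d\le\frac{2\log n}{\log L}\le\frac{6\log n}{\log(2n/f)}.
\]
If $R\ge1$, the lemma forces
\[
\Omega(nf/d)=\Omega\Bigl(\frac{nf}{\log n}\log\frac{2n}f\Bigr)
\]
queries. If $R=0$, then $nf/d<32n$, and the same bound follows from Lemma~\ref{lem:rank}. That lemma also supplies the terms $n\log n$ and $nk$, because caterpillars have no forks. This completes the proof of Theorem~\ref{thm:forks}.

\section{Open Questions and Future Directions}\label{sec:open}

\paragraph{The last logarithm.}
Is the noiseless complexity $\Theta(n^2/\log n)$, $\Theta(n^2)$, or something in between? Our oracle spends $\Theta(\log n)$ items on each paradox, and we do not know whether fewer can suffice. One may also ask whether $O(n\log n+nf+nk)$ queries are enough for fork depth $f$. By Theorem~\ref{thm:forks}, this would be optimal for $f\le n^{0.99}$.

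\paragraph{Showing part of the tree.}
Suppose that the learner must present a hierarchy on $q$ items of its choice, and the oracle corrects a triplet among them. Without lies, the complexity is $\Theta(n\log n)$ for $q=3$ and nearly quadratic for $q=n$. How it behaves in between bears directly on the design of interactive systems.

\paragraph{Computational efficiency.}
The sorting layers use the density only through $\mu$ and $\sigma$, both of which can be estimated by sampling. We have not analyzed the effect of the estimation error. A combinatorial replacement for these layers would be more attractive still.

\end{document}
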